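\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Null}{null}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\kmax}{\kappa_{\max}}

\begin{document}

\title{\textbf{Effective Stiffness Sampling: A Short Proof from One Differential Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Avron and Toledo's theorem that
sampling a finite element matrix by effective stiffness produces a good
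preconditioner. The sample size, the failure probability and the constant are
exactly theirs. The original proof depends on a matrix Chernoff bound, and
through it on Lieb's concavity theorem; the standard alternative depends on the
Golden--Thompson inequality. We use neither. Instead we observe that if
$0\preceq X\preceq I$, then $g(t)=\Tr\exp(H+tX)$ satisfies $g''\leq g'$.
Integrating this inequality controls the effect of one sample on both ends of
the spectrum. The whole proof needs only the spectral theorem, one-variable
calculus and Markov's inequality.
\end{abstract}

\section{Introduction}

We revisit the analysis of \emph{effective stiffness sampling}, a method of
Avron and Toledo~\cite{AT} for sparsifying finite element matrices. The method
draws elements at random, favoring those that the rest of the structure
supports poorly. Their main result~\cite[Theorem~5.3]{AT} says that
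$O(n\log n)$ draws suffice to precondition an $n$-by-$n$ matrix, with an
explicit constant. It extends the effective resistance sampling of Spielman and
Srivastava~\cite{SS} from the edges of a graph to elements of any rank.

Proofs of such results have an algebraic part, which reduces the problem to a
sum of bounded random matrices, and a probabilistic part, which shows that the
sum is concentrated. Avron and Toledo carry out the first part with $QR$
factorizations. It is well known that one can instead normalize the given
matrix to the identity; see de Carli Silva, Harvey and
Sato~\cite[Section~3]{CHS}, or Basu, Kothari, Liu and Meka~\cite{BKLM}. We do
the same.

The difficulty is in the second part, which is usually handled by a citation.
Avron and Toledo cite Tropp's matrix Chernoff bound~\cite{Tropp}, which is
proved from Lieb's concavity theorem. For their independent and identically
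distributed samples, the earlier method of Ahlswede and Winter~\cite{AW} is
enough. It follows the trace of a matrix exponential as the samples are added,
and bounds each step by the Golden--Thompson inequality. Normalization followed
by this method is the simplest earlier proof that we know. Recent direct
analyses of sparsifiers continue to rely on Golden--Thompson~\cite{LV} or on
Lieb~\cite{MPR}.

We keep the Ahlswede--Winter induction, but prove its step directly, by
comparing the second derivative of the trace with the first. The ingredients
have precedents. The bound on the second derivative is the classical bound on
the Duhamel two-point function~\cite{DLS}. Variants of it appear in
optimization~\cite{Nesterov} and in matrix concentration~\cite{MJCFT,Tropp2};
in particular, Mackey et al.~\cite{MJCFT} already avoid Golden--Thompson and
Lieb, by means of exchangeable pairs. Integrating an inequality between
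consecutive derivatives is a device familiar from Bach's work on
self-concordance~\cite{Bach}. Our contribution is to notice that together these
give the Chernoff step in a few lines, for both tails, with no loss in the
constant.

The proof consists of Lemma~\ref{lem:step}, Corollary~\ref{cor:tail},
Lemma~\ref{lem:dominate} and a substitution. It is complete at the end of
Section~\ref{sec:sampling}, where we compare it with the earlier ones.
Section~\ref{sec:ext} records two extensions.

\section{Preliminaries}

\subsection{Notation}

All matrices are real. For symmetric $A$ and $B$, the relation $A\preceq B$
means that $B-A$ is positive semidefinite, and $\|A\|_2$ is the largest
absolute value of an eigenvalue of $A$. An italic $e$ indexes an element, while
$\ee$ is the base of the natural logarithm. We write
\[
h(\eta)=(1+\eta)\ln(1+\eta)-\eta\,.
\]

\subsection{Sums of Random Matrices}

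The following lemma is the core of the proof.

\begin{lem}\label{lem:step}
Let $H$ and $X$ be symmetric matrices with $0\preceq X\preceq I$. For every
real $\theta$,
\begin{equation}\label{eq:step}
\Tr\ee^{H+\theta X}\leq\Tr\ee^{H}+(\ee^{\theta}-1)\Tr(X\ee^{H})\,.
\end{equation}
\end{lem}

\begin{proof}
Let $A=H+tX$ and $g(t)=\Tr\ee^{A}$. For any $B$, integrating the derivative of
$s\mapsto\ee^{sB}\ee^{(1-s)A}$ gives
$\ee^{B}-\ee^{A}=\int_0^1\ee^{sB}(B-A)\ee^{(1-s)A}\,ds$. Hence
\[
\frac{d}{dt}\,\ee^{A}=\int_0^1\ee^{sA}X\ee^{(1-s)A}\,ds\,,
\qquad\text{and so}\qquad g'(t)=\Tr(X\ee^{A})\,.
\]
Differentiate again, and for a fixed $t$ evaluate the trace in an orthonormal
basis in which $A=\diag(a_i)$. Convexity of the scalar exponential, and then
$X^2\preceq X$, give
\begin{equation}\label{eq:key}
\begin{split}
g''(t)=\sum_{i,j}X_{ij}^2\int_0^1\ee^{sa_i+(1-s)a_j}\,ds
&\leq\sum_{i,j}X_{ij}^2\,\frac{\ee^{a_i}+\ee^{a_j}}{2}\\
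&=\sum_i(X^2)_{ii}\,\ee^{a_i}\leq\sum_iX_{ii}\,\ee^{a_i}=g'(t)\,.
\end{split}
\end{equation}
Thus $\ee^{-t}g'(t)$ is non-increasing. It follows that $g'(t)-\ee^{t}g'(0)$ is
non-negative for $t<0$ and non-positive for $t>0$, so $g(t)-\ee^{t}g'(0)$ is
largest at $t=0$. Comparing its values at $\theta$ and at $0$
gives~\eqref{eq:step}.
\end{proof}

A tail bound now follows by the usual induction~\cite{AW}.

\begin{cor}\label{cor:tail}
Let $X_1,\dots,X_M$ be independent random symmetric $k$-by-$k$ matrices with
$0\preceq X_i\preceq I$ and $\E X_i=(\mu/M)I$. For every $\eta>0$,
\[
\Pr\Bigl(\bigl\|\textstyle\sum_{i=1}^M X_i-\mu I\bigr\|_2\geq\eta\mu\Bigr)
\leq2k\,\ee^{-\mu h(\eta)}\,.
\]
\end{cor}

\begin{proof}
Let $Z_j=X_1+\dots+X_j$, with $Z_0=0$. Apply Lemma~\ref{lem:step} with
$H=\theta Z_{j-1}$ and $X=X_j$. These two matrices are independent, so
\[
\E\Tr\ee^{\theta Z_j}\leq
\Bigl(1+(\ee^{\theta}-1)\frac{\mu}{M}\Bigr)\E\Tr\ee^{\theta Z_{j-1}}\,.
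\]
Use $1+x\leq\ee^x$ and iterate. For $D=Z_M-\mu I$ and every real $\theta$ we get
\[
\E\Tr\ee^{\theta D}\leq k\exp\bigl(\mu(\ee^{\theta}-1-\theta)\bigr)
\leq k\exp\bigl(\mu(\ee^{|\theta|}-1-|\theta|)\bigr)\,,
\]
where the last step compares Taylor series term by term. Now take
$\theta=\ln(1+\eta)$. Since
$\ee^{\theta\|D\|_2}\leq\Tr\ee^{\theta D}+\Tr\ee^{-\theta D}$, Markov's
inequality yields
\[
\Pr(\|D\|_2\geq\eta\mu)\leq
2k\exp\bigl(\mu(\ee^{\theta}-1-\theta-\theta\eta)\bigr)
=2k\,\ee^{-\mu h(\eta)}\,.\qedhere
\]
\end{proof}

\subsection{Generalized Eigenvalues}\label{sec:gev}

\begin{defn}
Let $A$ and $B$ be nonzero symmetric positive semidefinite matrices with a
common null space. The \emph{finite generalized eigenvalues} of $(A,B)$ are the
numbers $\lambda$ for which $Ax=\lambda Bx$ has a solution outside that space.
The largest is denoted $\lambda_{\max}(A,B)$. The ratio of the largest to the
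smallest is the \emph{condition number} $\kappa(A,B)$, which equals
$\kappa(B,A)$.
\end{defn}

A change of basis makes these ordinary eigenvalues. Assume only that
$\Null(B)\subseteq\Null(A)$. Let the columns of $W$ be an orthogonal eigenbasis
of the range of $B$, scaled so that $W^TBW=I$; we say that $W$
\emph{normalizes} $B$. Append a basis of $\Null(B)$. In the resulting basis, the
quadratic forms of $A$ and $B$ have matrices $\diag(W^TAW,0)$ and $\diag(I,0)$.
So $\Null(A)=\Null(B)$ exactly when $W^TAW$ is nonsingular. In that case the
finite generalized eigenvalues of $(A,B)$ are the eigenvalues of $W^TAW$, and
$\lambda_{\max}(A,B)$ is the least $t$ with $A\preceq tB$.

\section{Finite Element Matrices and Effective Stiffness}

We recall the setting of~\cite{AT}, which builds on~\cite{ST}. A \emph{finite
element matrix} is a sum $K=\sum_{e=1}^mK_e$ of nonzero symmetric positive
semidefinite $n$-by-$n$ matrices. Let $\mathcal N_e$ index the nonzero rows of
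$K_e$, and let $\tilde K_e$ be the principal submatrix of $K_e$ on these
indices. Write $\NN=\Null(K)$ and $d=\dim\NN$.

\begin{defn}
The matrix $K=F^TF$ is \emph{well-formed} if
\begin{enumerate}
\item for each $e$, restriction to $\mathcal N_e$ maps $\NN$ bijectively onto
$\Null(\tilde K_e)$ (compatibility);
\item any $n-d$ columns of $F$ are linearly independent (minimal rank
deficiency).
\end{enumerate}
\end{defn}

\begin{defn}
Let $K$ be well-formed, and fix an element $e$. Split the unknowns into two
blocks, the second of which is $\mathcal N_e$, and let $\bar K_{ij}$ be the
corresponding blocks of $K$. The \emph{effective stiffness} of $e$ is the Schur
complement
\[
S_e=\bar K_{22}-\bar K_{12}^T\bar K_{11}^{-1}\bar K_{12}\,.
\]
\end{defn}

Compatibility forces $|\mathcal N_e|\geq d$. So $\bar K_{11}$ is the Gram
matrix of at most $n-d$ columns of $F$, and is positive definite. (If the first
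block is empty, $S_e=K$.) For a vector $x$ with blocks $z$ and $y$, completing
the square gives $x^TKx=w^T\bar K_{11}w+y^TS_ey$, where
$w=z+\bar K_{11}^{-1}\bar K_{12}y$. This proves the familiar minimum-energy
formula
\begin{equation}\label{eq:energy}
y^TS_ey=\min\{x^TKx:\ x\text{ restricts to }y\text{ on }\mathcal N_e\}\,.
\end{equation}
In particular, $S_e$ is positive semidefinite and its null vectors are the
restrictions of vectors in $\NN$. Therefore $\Null(S_e)=\Null(\tilde K_e)$.

\section{Sampling by Effective Stiffness}\label{sec:sampling}

In this section we state the theorem of Avron and Toledo and finish its proof.

\begin{defn}
Element $e$ of a well-formed $K$ has \emph{leverage}
$\tau_e=\lambda_{\max}(\tilde K_e,S_e)>0$. The sum of all the leverages is
denoted $\tau_K$.
\end{defn}

\begin{thm}[{\cite[Theorem~5.3]{AT}}]\label{thm:main}
Suppose that $K=\sum_{e=1}^mK_e$ is well-formed. Draw $J_1,\dots,J_M$
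independently, with $\Pr(J_i=e)=p_e=\tau_e/\tau_K$, and set
\[
T_i=p_{J_i}^{-1}K_{J_i}\,,\qquad\hat K=\frac1M\sum_{i=1}^MT_i\,.
\]
For $\kmax>1$ put
\[
C(\kmax)=\frac{\kmax+1}{2\kmax\ln\bigl(2\kmax/(\kmax+1)\bigr)-\kmax+1}\,.
\]
Whenever $\delta\in(0,1)$ and $M\geq C(\kmax)\,\tau_K\ln(2(n-d)/\delta)$, we have
\[
\Pr\bigl(\Null(\hat K)\neq\NN\ \text{ or }\ \kappa(K,\hat K)>\kmax\bigr)
\leq\delta\,.
\]
\end{thm}

The proof requires one fact about the leverages.

\begin{lem}\label{lem:dominate}
For $t\geq0$, we have $K_e\preceq tK$ if and only if $t\geq\tau_e$.
\end{lem}

\begin{proof}
The relation $K_e\preceq tK$ says that $y^T\tilde K_ey\leq t\,x^TKx$ whenever
$x$ restricts to $y$ on $\mathcal N_e$. By~\eqref{eq:energy} this is equivalent
to $\tilde K_e\preceq tS_e$, that is, to $t\geq\tau_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W\in\mathbb R^{n\times(n-d)}$ normalize $K$, and define
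\[
X_i=\frac{W^TT_iW}{\tau_K}=\frac{W^TK_{J_i}W}{\tau_{J_i}}\,,\qquad
\mu=\frac{M}{\tau_K}\,,\qquad\eta=\frac{\kmax-1}{\kmax+1}\,.
\]
Lemma~\ref{lem:dominate} gives $0\preceq X_i\preceq I$, and $\E T_i=K$ gives
$\E X_i=(\mu/M)I$. Since $1+\eta=2\kmax/(\kmax+1)$, we have
$h(\eta)=1/C(\kmax)$, so the assumption on $M$ reads
$2(n-d)\ee^{-\mu h(\eta)}\leq\delta$. By Corollary~\ref{cor:tail}, with
probability at least $1-\delta$ every eigenvalue of
\[
W^T\hat KW=\frac1\mu\sum_{i=1}^MX_i
\]
lies in $[1-\eta,1+\eta]$, and in particular is positive.

Each $K_e$ vanishes on $\NN$ because $0\preceq K_e\preceq K$, so
$\NN\subseteq\Null(\hat K)$. On the event above, Section~\ref{sec:gev} therefore
gives $\Null(\hat K)=\NN$ and $\kappa(K,\hat K)\leq(1+\eta)/(1-\eta)=\kmax$.
\end{proof}

\begin{note}
Lemma~\ref{lem:dominate} also shows that
$\tau_e=\|W^TK_eW\|_2\leq\Tr(W^TK_eW)$. Summing over $e$ recovers the bound
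$\tau_K\leq n-d$ of~\cite{AT}. So $O(n\log n)$ samples suffice for fixed $\kmax$
and $\delta$.
\end{note}

\paragraph{Comparison to earlier proofs.}
We compare complete arguments, counting the results that each one imports.
\begin{enumerate}
\item The proof in~\cite{AT} expresses the leverages through a $QR$
factorization of $F$. It imports a lemma relating generalized eigenvalues to
singular values, two rigidity lemmas from~\cite{ST}, and Tropp's bound together
with Lieb's theorem behind it. Here~\eqref{eq:energy} and a change of basis do
the algebra, and~\eqref{eq:key} does the matrix analysis.

\item The Ahlswede--Winter route reaches the same inequality~\eqref{eq:step}, so
the statement of Lemma~\ref{lem:step} is not new. That route combines the bound
$\ee^{\theta X}\preceq I+(\ee^\theta-1)X$ with the Golden--Thompson inequality
$\Tr\ee^{A+B}\leq\Tr(\ee^A\ee^B)$. The standard proof of the latter
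(see~\cite{FT}) first shows, by an induction on products of matrices, that
$\Tr\bigl((PQ)^{2^j}\bigr)\leq\Tr\bigl(P^{2^j}Q^{2^j}\bigr)$ for positive
definite $P$ and $Q$. It then passes to a limit by the Lie product formula. Our
proof of Lemma~\ref{lem:step} replaces all three steps by one entrywise
calculation. The saving comes from using the hypothesis $X^2\preceq X$ at once,
rather than after proving an inequality for all pairs of symmetric matrices.

\item Mackey et al.~\cite[Sections~2--4]{MJCFT} use the same scalar convexity
estimate as in~\eqref{eq:key}, and they too solve a differential inequality.
Theirs concerns the whole random sum. Deriving it takes an exchangeable pair, a
bound on its conditional variance, and a mean value trace inequality obtained
from the generalized Klein inequality. Ours concerns two fixed matrices and
needs none of these, and it yields the exponent $h$ directly.
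\end{enumerate}

\section{Inexact Leverages and Arbitrary Means}\label{sec:ext}

Avron and Toledo also treat sampling with estimated leverages. Both of their
variants are cases of the following statement.

\begin{thm}\label{thm:inexact}
Theorem~\ref{thm:main} holds with $\gamma>0$ in place of $\tau_K$ in the bound
on $M$, for any probabilities that satisfy $p_e\geq\tau_e/\gamma$ for all $e$.
\end{thm}

\begin{proof}
We still have $\E T_i=K$, and Lemma~\ref{lem:dominate} gives
$T_i\preceq\gamma K$. Repeat the proof with $X_i=W^TT_iW/\gamma$ and
$\mu=M/\gamma$.
\end{proof}

Suppose $p_e$ is proportional to an estimate $\tilde\tau_e$. If the estimates
have relative error at most $\epsilon<1$, take
$\gamma=\tau_K(1+\epsilon)/(1-\epsilon)$. If they are upper bounds, take
$\gamma=\sum_e\tilde\tau_e$. This gives Theorems~6.1 and~6.2 of~\cite{AT}.

Corollary~\ref{cor:tail} assumes that each mean is a multiple of the identity.
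One more step removes this assumption, and so recovers the entire matrix
Chernoff bound that is quoted in~\cite{AT}.

\begin{thm}[{\cite[Theorem~1.1]{Tropp}}]\label{thm:general}
Let $Z=\sum_{i=1}^MX_i$, where the $X_i$ are independent random symmetric
$k$-by-$k$ matrices with $0\preceq X_i\preceq I$. Let $\mu_{\min}$ and
$\mu_{\max}$ be the extreme eigenvalues of $\E Z$. Then, with $h(-1)=1$,
\begin{align*}
\Pr\bigl(\lambda_{\max}(Z)\geq(1+\eta)\mu_{\max}\bigr)
&\leq k\,\ee^{-\mu_{\max}h(\eta)}&&(\eta\geq0)\,,\\
\Pr\bigl(\lambda_{\min}(Z)\leq(1-\eta)\mu_{\min}\bigr)
&\leq k\,\ee^{-\mu_{\min}h(-\eta)}&&(0\leq\eta\leq1)\,.
\end{align*}
\end{thm}

\begin{proof}
The first equality in~\eqref{eq:key} shows that $g''\geq0$, so
$g(0)+c\,g'(0)\leq g(c)$ for every real $c$. Put $c=\ee^\theta-1$. For a fixed
symmetric $H$, apply Lemma~\ref{lem:step} in the direction $X_i$, and then this
tangent bound in the direction $\E X_i$:
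\[
\E\Tr\ee^{H+\theta X_i}\leq\Tr\ee^H+c\Tr\bigl((\E X_i)\ee^H\bigr)
\leq\Tr\ee^{H+c\E X_i}\,.
\]
Conditioning on the other summands, we can thus replace each $\theta X_i$ in
turn by $c\E X_i$. The result is $\E\Tr\ee^{\theta Z}\leq\Tr\ee^{c\E Z}$.

For $\theta=\ln(1+\eta)$ the right side is at most $k\,\ee^{\eta\mu_{\max}}$,
and the first event implies
$\Tr\ee^{\theta Z}\geq\ee^{\theta(1+\eta)\mu_{\max}}$. For $\theta=\ln(1-\eta)$
with $\eta<1$ it is at most $k\,\ee^{-\eta\mu_{\min}}$, and the second event
implies $\Tr\ee^{\theta Z}\geq\ee^{\theta(1-\eta)\mu_{\min}}$. Markov's
inequality gives both bounds. The second extends to $\eta=1$ by letting
$\eta\uparrow1$.
\end{proof}

\section{Discussion and Conclusions}

The sampling theorem rests on two elementary facts: a Schur complement is a
minimum of the energy, and the trace exponential satisfies $g''\leq g'$ in any
direction $0\preceq X\preceq I$. We close with the limits of this
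simplification.
\begin{itemize}
\item \textbf{Trace inequalities.} We have not reproved the Golden--Thompson
inequality or Lieb's theorem. Lemma~\ref{lem:step} is a consequence of either
one. It is, however, all that the sampling theorem and
Theorem~\ref{thm:general} require.
\item \textbf{Algorithms.} The sampling procedure and its guarantee are
unchanged. The practical questions raised in~\cite{AT}, such as estimating the
leverages cheaply and limiting fill when $\hat K$ is factored, are not
addressed here.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via
quantum channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.

\bibitem{AT} H.~Avron and S.~Toledo. Effective stiffness: Generalizing
effective resistance sampling to finite element matrices. arXiv:1110.4437, 2011.

\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression.
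\emph{Electron. J. Stat.}, 4:384--414, 2010.

\bibitem{BKLM} A.~Basu, P.~K. Kothari, Y.~P. Liu, and R.~Meka. Sparsifying sums
of positive semidefinite matrices. arXiv:2508.08169, 2025.

\bibitem{CHS} M.~K. de Carli Silva, N.~J.~A. Harvey, and C.~M. Sato. Sparse
sums of positive semidefinite matrices. arXiv:1107.0088, 2011.

\bibitem{DLS} F.~J. Dyson, E.~H. Lieb, and B.~Simon. Phase transitions in
quantum spin systems with isotropic and nonisotropic interactions.
\emph{J. Stat. Phys.}, 18:335--383, 1978.

\bibitem{FT} P.~J. Forrester and C.~J. Thompson. The Golden--Thompson
inequality: historical aspects and random matrix applications.
arXiv:1408.2008, 2014.

\bibitem{LV} J.~Li and T.~Vaughn. Deterministic spectral sparsification in
almost-linear time for dense graphs. arXiv:2608.13910, 2026.

\bibitem{MJCFT} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A.
Tropp. Matrix concentration inequalities via the method of exchangeable pairs.
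\emph{Ann. Probab.}, 42:906--945, 2014.

\bibitem{MPR} C.~Marcussen, E.~Pyne, and R.~Rubinfeld. Graph spectral
sparsification is in catalytic logspace. arXiv:2608.21594, 2026.

\bibitem{Nesterov} Yu.~Nesterov. Smoothing technique and its applications in
semidefinite optimization. \emph{Math. Program.}, 110:245--259, 2007.

\bibitem{ST} G.~Shklarski and S.~Toledo. Rigidity in finite-element matrices:
Sufficient conditions for the rigidity of structures and substructures.
\emph{SIAM J. Matrix Anal. Appl.}, 30:7--40, 2008.

\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by
effective resistances. \emph{SIAM J. Comput.}, 40:1913--1926, 2011.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Tropp2} J.~A. Tropp. Second-order matrix concentration inequalities.
arXiv:1504.05919, 2015.

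\end{thebibliography}

\end{document}
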